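# Full Stability in Second-Order Cone Programs with Infinitely Many Lorentz Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study second-order cone programs on a Hilbert space with $\mathcal C^2$ data, whose constraint set is an $L^2$ product of Lorentz cones indexed by a $\sigma$-finite measure space. Under a robust form of nondegeneracy, we prove that Lipschitzian full stability, tilt stability, and uniform second-order growth are equivalent to one explicit condition: the strong second-order sufficient condition must hold uniformly when constraints carrying a small part of the multiplier are deleted. The best constant in this condition is the reciprocal of the exact Lipschitz modulus with respect to tilts. No polyhedricity, compactness, or Legendre assumption is needed. For finitely many cones in finite dimensions, the hypothesis and the criterion reduce to those of Mordukhovich, Outrata, and Sarabi. An example shows that their criterion, left unmodified, is not sufficient in general. We also prove that robust nondegeneracy is necessary for strong regularity.

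**Key words.** second-order cone programming, full stability, tilt stability, nondegeneracy, strong regularity, pointwise constraints, nonpolyhedric sets

**AMS subject classifications.** 49J52, 49K40, 90C31, 90C48

## 1. Introduction

We consider *second-order cone programs* (SOCPs) with a finite, countable, or continuous family of constraints:

$$\text{minimize }\varphi_0(x)\ \text{ subject to }\ \Phi(x)(t)\in Q_t\ \text{ for a.e. }t\in T. \tag{1.1}$$

Here $x$ ranges over a real Hilbert space $X\ne\{0\}$, $(T,\mu)$ is a $\sigma$-finite measure space, and

$$Q_t:=\{a=(a_0,a_r)\in E_t\mid a_0\ge|a_r|\},\qquad E_t:=\mathbb R\times F_t,$$

is a Lorentz cone. Each $F_t$ is a separable Hilbert space, possibly $\{0\}$, and $F_t$ is constant on each piece of a countable measurable partition of $T$. The mapping $\Phi$ takes values in the Hilbert space $Y$ of square integrable functions $z$ with $z(t)\in E_t$. Both $\varphi_0$ and $\Phi$ are of class $\mathcal C^2$. Ordinary SOCPs arise when $T$ is finite and $X,Y$ are finite-dimensional. Infinite index sets occur, for instance, when a vector-valued control is subject to a pointwise norm bound.

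Full stability was introduced by Levy, Poliquin, and Rockafellar [12] as an extension of tilt stability [17]. For ordinary SOCPs, Mordukhovich, Outrata, and Sarabi [16, Theorem 4.8] proved that a nondegenerate stationary point is a fully stable minimizer if and only if it satisfies the strong second-order sufficient condition (SSOSC) of Bonnans and Ramírez [3]. Later work covers reducible cones [15], tilt stability for one Lorentz cone without nondegeneracy [1], the Aubin property of the KKT mapping [5, 11], and variational sufficiency [2, 20]. All of these results are finite-dimensional.

In Hilbert spaces, Mordukhovich and Nghia [14] characterized full stability through regular coderivatives at all neighboring points of the subdifferential graph. Clason and Valkonen [6] computed regular coderivatives of pointwise subdifferentials in $L^2$. The explicit characterizations known to us concern polyhedric sets and scalar inequalities. Those in [14] and in Qui and Wachsmuth [18] use polyhedricity together with a Legendre form. Those of Dontchev and Malanowski [7] and Malanowski and Tröltzsch [13] treat $L^\infty$ stability under sufficiently rich perturbations. The cone in (1.1) is not polyhedric when $\dim F_t\ge2$ on a set of positive measure, and it typically has empty interior in $Y$.

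Our main result, Theorem 4.6, extends [16, Theorem 4.8] to (1.1) and gives the exact tilt modulus. Both the nondegeneracy hypothesis and SSOSC have to be modified. A perturbation that is small in $Y$ can move the constraint values to the vertex on one small set and can erase the multiplier on another. We therefore require both conditions to survive such changes. For ordinary SOCPs this adds nothing, but Example 5.4 shows that neither modification can be omitted in general. We do not remove nondegeneracy, and all stability statements refer to the norms of $X$ and $Y$. The proofs use elementary estimates for a single Lorentz cone in place of the coderivative calculus of [16].

Section 2 defines the two conditions. Section 3 derives error bounds and multiplier estimates, and section 4 proves the main theorem. Section 5 characterizes strong regularity, identifies cases in which the unmodified conditions suffice, and obtains stability constants independent of the number of cones for a class of discretized problems. Section 6 lists open questions.

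We write $|\cdot|$ and $a\cdot b$ for the norm and inner product of $E_t$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for those of $X$ and $Y$. Subsets of $T$ are measurable, and $1_S$ is the characteristic function of $S$. The closed ball of radius $\gamma$ around the reference point $\bar x$ is $\mathbb B_\gamma$. The letter $C$ denotes constants that may change from line to line.

## 2. Basic constructions

For $a\in E_t$ put $\hat a:=(a_0,-a_r)$. Call $(a,b)\in Q_t\times Q_t$ *complementary* if $a\cdot b=0$. If both vectors of such a pair are nonzero, then they lie on $\operatorname{bd}Q_t$ and $b=(b_0/a_0)\hat a$. Hence the span of the normal cone to $Q_t$ at $a$ is

$$\mathsf N(a)=\begin{cases}E_t,&a=0,\\ \mathbb R\hat a,&a\in\operatorname{bd}Q_t\setminus\{0\},\\ \{0\},&a\in\operatorname{int}Q_t.\end{cases}$$

The subspace $\mathsf N(a)^\perp$ is the lineality space of the tangent cone. Direct expansion gives

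$$2\,\hat a\cdot a'=|a_r'-a_r|^2-(a_0'-a_0)^2\quad\text{for }a,a'\in\operatorname{bd}Q_t. \tag{2.1}$$

The cone $\mathcal Q:=\{z\in Y\mid z(t)\in Q_t\text{ a.e.}\}$ is closed, convex, and self-dual. We have $-\lambda\in N_{\mathcal Q}(z)$ exactly when $(z(t),\lambda(t))$ is complementary a.e., and we then call $(z,\lambda)$ complementary.

Two standard tools will be used repeatedly. First, dominated convergence shows that, for $y\in Y$,

$$\|1_{S_k}y\|\to0\ \text{ if a.e. }t\text{ with }y(t)\ne0\text{ lies in only finitely many }S_k. \tag{2.2}$$

The second is Ekeland's principle [10]. Let $f$ be continuous and bounded below on a closed set $\Gamma\subset X$, and let $x\in\Gamma$ satisfy $f(x)\le\inf_\Gamma f+\alpha s$ with $\alpha,s>0$. Then some $x'\in\Gamma$ with $f(x')\le f(x)$ and $\|x'-x\|\le s$ minimizes $f+\alpha\|\cdot-x'\|$ on $\Gamma$.

Now let the data depend on a parameter $w$ in a Banach space $W$, and let them be $\mathcal C^2$ around $(\bar x,\bar w)$. Problem $\mathcal P(w,v)$ is to

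$$\text{minimize }f_{w,v}(x):=\varphi_0(x,w)-\langle v,x\rangle\ \text{ over }\ \Gamma(w):=\{x\mid\Phi(x,w)\in\mathcal Q\}.$$

Denote by $m_\gamma(w,v)$ and $M_\gamma(w,v)$ the infimum and the set of minimizers of $f_{w,v}$ on $\Gamma(w)\cap\mathbb B_\gamma$.

**Definition 2.1** (full and tilt stability). *The point $\bar x$ is a fully stable local minimizer of $\mathcal P(\bar w,\bar v)$ if, for some $\gamma>0$, the mapping $M_\gamma$ is single-valued near $(\bar w,\bar v)$, $M_\gamma(\bar w,\bar v)=\bar x$, and $M_\gamma,m_\gamma$ are Lipschitz continuous near $(\bar w,\bar v)$. It is tilt stable if this holds with $w$ fixed at $\bar w$.*

With $L(x,w,\lambda):=\varphi_0(x,w)-\langle\lambda,\Phi(x,w)\rangle$, the KKT system is

$$v=\nabla_xL(x,w,\lambda),\qquad(\Phi(x,w),\lambda)\text{ is complementary}. \tag{2.3}$$

We call $(x,w,v)$ *stationary* if (2.3) holds for some multiplier $\lambda$. Throughout, $(\bar x,\bar w,\bar v)$ is stationary with multiplier $\bar\lambda$, and

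$$\bar z:=\Phi(\bar x,\bar w),\qquad A:=\nabla_x\Phi(\bar x,\bar w),\qquad H:=\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda).$$

The *uniform second-order growth condition* (USOGC) with constant $\kappa$, cf. [4, 16], requires that

$$f_{w,v}(x')\ge f_{w,v}(x)+\tfrac\kappa2\|x'-x\|^2 \tag{2.4}$$

for all stationary $(x,w,v)$ near $(\bar x,\bar w,\bar v)$ and all $x'\in\Gamma(w)$ near $\bar x$. If (2.3) holds and $u=x'-x$, Taylor's formula gives

$$f_{w,v}(x')-f_{w,v}(x)=\int_0^1(1-s)\langle\nabla^2_{xx}L(x+su,w,\lambda)u,u\rangle\,ds+\langle\lambda,\Phi(x',w)\rangle. \tag{2.5}$$

Some constraints, such as $(1,x(t))\in Q_t$, never reach the vertex. To use this information, fix a set $T_+\subset T$ such that, for each $(x,w)$ near $(\bar x,\bar w)$, the first component of $\Phi(x,w)$ is positive a.e. on $T_+$. The choice $T_+=\emptyset$ is always allowed. For $z\in\mathcal Q$ and $S\subset T$ put

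$$Y_+:=\{\eta\in Y\mid|\eta_0|\le|\eta_r|\text{ a.e. on }T_+\},$$

$$\mathcal N(z,S):=\{\eta\in Y_+\mid\eta(t)\in\mathsf N(z(t))\text{ for a.e. }t\notin S\}.$$

For $a\ne0$, every element of $\mathsf N(a)$ satisfies the inequality defining $Y_+$. Thus $\mathcal N(z,\emptyset)$ is a closed subspace whenever $z\ne0$ a.e. on $T_+$. This applies to $\bar{\mathcal N}:=\mathcal N(\bar z,\emptyset)$.

**Definition 2.2** (robust nondegeneracy). *Condition RND holds if there are $c,\varepsilon>0$ such that*

$$\|A^*\eta\|\ge c\|\eta\|\quad\text{whenever }\eta\in\mathcal N(\bar z,S)\text{ and }\|1_S\bar z\|\le\varepsilon.$$

RND holds if $A$ is surjective. It also holds for norm bounds $|x(t)|\le\rho(t)$ on $X=L^2(T;\mathbb R^n)$ with $0<\rho\in L^2(T)$. In that case $\Phi(x)=(\rho,x)$, we may take $T_+=T$, and $A^*\eta=\eta_r$.

To state the second-order condition, partition $T$ and define subspaces $D_t\subset E_t$ as follows.

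| Set | Condition at $t$ | $D_t$ |
|---|---|---|
| $T_0$ | $\bar\lambda=0$ | $E_t$ |
| $T_1$ | $\bar\lambda\in\operatorname{int}Q_t$ | $\{0\}$ |
| $T_2$ | $\bar\lambda\in\operatorname{bd}Q_t\setminus\{0\}$, $\bar z=0$ | $\mathbb R(\bar\lambda_0,-\bar\lambda_r)$ |
| $T_3$ | $\bar\lambda,\bar z\in\operatorname{bd}Q_t\setminus\{0\}$ | $\bar\lambda(t)^\perp$ |

Let $\sigma:=\bar\lambda_0/\bar z_0$ on $T_3$ and $\sigma:=0$ elsewhere. This function may be unbounded. The curvature term $h_t(a):=\sigma(t)(|a_r|^2-a_0^2)$ satisfies $0\le h_t(a)\le\sigma(t)|a|^2$ on $D_t$. For $R\subset T$ define

$$D_R:=\{a\in Y\mid a(t)\in D_t\text{ for a.e. }t\notin R\},\qquad h_R(a):=\int_{T\setminus R}h_t(a(t))\,d\mu\quad(a\in D_R),$$

$$\kappa(R):=\inf\{\langle Hu,u\rangle+h_R(Au)\mid\|u\|=1,\ Au\in D_R\},$$

with $\inf\emptyset=\infty$. Enlarging $R$ can only decrease $\kappa(R)$.

**Definition 2.3** (robust SSOSC). *The robust SSOSC holds if*

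$$\kappa^*:=\lim_{\varepsilon\downarrow0}\ \inf\{\kappa(R)\mid\|1_R\bar\lambda\|\le\varepsilon\}>0.$$

Discarding constraints whose multipliers are pointwise small is a familiar device in the $L^\infty$ theory [7, 13]. Here $\bar\lambda$ may be large on $R$. By *SSOSC* we mean the unmodified condition

$$\langle Hu,u\rangle+h_\emptyset(Au)>0\quad\text{for all }u\ne0\text{ with }Au\in D_\emptyset. \tag{2.6}$$

**Remark 2.4** (ordinary SOCPs). Let $T$ be finite, with points of positive measure, and let $X,Y$ be finite-dimensional. For small $\varepsilon$, the sets in Definitions 2.2 and 2.3 satisfy $S\subset\{\bar z=0\}$ and $R\subset T_0$. Hence RND is the usual nondegeneracy condition $\bar{\mathcal N}\cap\ker A^*=\{0\}$, and $\kappa^*=\kappa(\emptyset)$. The robust SSOSC is then equivalent to (2.6), which is condition (4.40) of [16].

## 3. Consequences of robust nondegeneracy

*RND is assumed throughout this section.* Let $P$ be the orthogonal projection onto a closed subspace of $\bar{\mathcal N}$. Since $A^*$ is bounded below by $c$ on that subspace,

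$$\text{for each }b\in Y\text{ there is }u\in X\text{ with }PAu=Pb\text{ and }\|u\|\le\|Pb\|/c. \tag{3.1}$$

The table gives $D_t^\perp\subset\mathsf N(\bar z(t))$. Thus (3.1) applies to $P_R^\perp:=I-P_R$, where $P_R$ is the projection onto $D_R$.

**Lemma 3.1** (persistence of nondegeneracy). *There are $c_1\in(0,1]$ and $\varepsilon_1>0$ such that*

$$\|\nabla_x\Phi(x,w)^*\eta\|\ge c_1\|\eta\|\quad\text{for all }\eta\in\mathcal N(z,S)$$

*whenever $z\in\mathcal Q$ and $\|x-\bar x\|,\|w-\bar w\|,\|z-\bar z\|,\|1_S\bar z\|\le\varepsilon_1$.*

*Proof.* Otherwise there are $z_k\to\bar z$ in $\mathcal Q$, sets $S_k$ with $\|1_{S_k}\bar z\|\to0$, and unit vectors $\eta_k\in\mathcal N(z_k,S_k)$ with $A^*\eta_k\to0$. We may assume that $z_k\to\bar z$ a.e. Fix $\delta\in(0,1)$, let $p_k(t)$ be the projection of $\eta_k(t)$ onto $\mathsf N(\bar z(t))$, and put

$$S_k':=\{t\notin S_k\mid|\eta_k(t)-p_k(t)|>\delta|\eta_k(t)|\}.$$

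Almost every $t$ lies in only finitely many $S_k'$. Indeed, if $\bar z(t)=0$, then $p_k(t)=\eta_k(t)$. If $\bar z(t)$ is interior, then eventually $\mathsf N(z_k(t))=\{0\}$. In the remaining case, eventually $\mathsf N(z_k(t))\subset\mathbb R\hat z_k(t)$, and these lines converge to $\mathsf N(\bar z(t))$. So $\|1_{S_k\cup S_k'}\bar z\|\to0$ by (2.2).

Replace $\eta_k$ by $p_k$ outside $S_k\cup S_k'$. The resulting vector lies in $\mathcal N(\bar z,S_k\cup S_k')$ and is within $\delta$ of $\eta_k$. For large $k$, RND gives $c(1-\delta)\le\|A^*\eta_k\|+\delta\|A\|$. This is impossible if $\delta$ is small. ∎

We need an error bound for $\mathcal Q$ and for certain nonconvex subsets of it. Given $R\subset T$, let $\Omega_R$ consist of all $z\in Y$ with $z(t)\in\Omega_t$ a.e., where

$$\Omega_t:=\begin{cases}Q_t,&t\in R\cup T_0,\\ Q_t\cap D_t,&t\in(T_1\cup T_2)\setminus R,\\ \operatorname{bd}Q_t,&t\in T_3\setminus R.\end{cases}$$

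The set $\Omega_R$ is closed, $\bar z\in\Omega_R\subset\mathcal Q$, and $\Omega_T=\mathcal Q$.

**Lemma 3.2** (error bound). *There is $C$ such that, for all $(x,w)$ near $(\bar x,\bar w)$ and all $R\subset T$, some $x'$ satisfies*

$$\Phi(x',w)\in\Omega_R,\qquad\|x'-x\|\le C\operatorname{dist}(\Phi(x,w),\Omega_R).$$

*Proof.* We use a Lyusternik–Graves iteration. Put $\zeta:=\Phi(x,w)$ and $d(x):=\operatorname{dist}(\zeta,\Omega_R)$. Choose a nearest point $z(t)\in\Omega_t$ to $\zeta(t)$ as follows. If $\Omega_t$ is convex, take the projection. If $\Omega_t=\operatorname{bd}Q_t$, take

$$z=\tfrac12\max\{\zeta_0+|\zeta_r|,0\}\,(1,e),$$

where $e=\zeta_r/|\zeta_r|$, or $e$ is a fixed unit vector if $\zeta_r=0$. The same formula gives the projection onto $Q_t$ of a point outside $Q_t$. When it yields $z\ne0$, we have $\zeta-z=\frac12(\zeta_0-|\zeta_r|)(1,-e)\in\mathsf N(z)$.

This choice is measurable, and $z\ne0$ on $T_+$ because $\zeta_0>0$ there. Consequently $\eta:=\zeta-z$ lies in $\mathcal N(z,\{\bar z=0\})$. Moreover, $\|\eta\|=d(x)\le\|\zeta-\bar z\|$, so $z$ is near $\bar z$. Lemma 3.1 gives $\|A^*\eta\|\ge c_1\|\eta\|$. With $\theta:=(1+\|A\|)^{-2}$ we obtain

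$$\|\eta-\theta AA^*\eta\|^2\le\|\eta\|^2-\theta\|A^*\eta\|^2\le(1-\theta c_1^2)\|\eta\|^2.$$

Set $x^+:=x-\theta A^*\eta$. Then $\Phi(x^+,w)-z=\eta-\theta AA^*\eta+o(\|\eta\|)$ as $(x,w)\to(\bar x,\bar w)$, uniformly in $R$. On a fixed neighborhood of $(\bar x,\bar w)$ we therefore have

$$\|x^+-x\|\le d(x),\qquad d(x^+)\le q\,d(x),\qquad q:=1-\theta c_1^2/4.$$

If we start in a sufficiently small neighborhood, the iterates remain in the first one. They converge to a point $x'$ with $d(x')=0$ and $\|x'-x\|\le d(x)/(1-q)$. ∎

**Lemma 3.3** (existence and Lipschitz continuity of multipliers).

(a) *Let $(x,w)$ be near $(\bar x,\bar w)$, $v\in X$, and $\alpha\ge0$. If $x$ is a local minimizer of $f_{w,v}+\alpha\|\cdot-x\|$ on $\Gamma(w)$, then $(x,w,v')$ is stationary for some $v'$ with $\|v'-v\|\le\alpha$.*

(b) *If $(x,w,v)$ and $(x',w',v')$ are stationary and near $(\bar x,\bar w,\bar v)$, then any corresponding multipliers satisfy*

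$$\|\lambda-\lambda'\|\le C(\|x-x'\|+\|w-w'\|+\|v-v'\|).$$

*Proof.* Write $z:=\Phi(x,w)$ and $\tilde A:=\nabla_x\Phi(x,w)$.

(a) The closed convex cone $\Lambda:=-N_{\mathcal Q}(z)$ lies in the subspace $\mathcal N(z,\emptyset)$, on which $\tilde A^*$ is bounded below. Hence $\tilde A^*\Lambda$ is closed. Let $\tilde A^*\lambda$, with $\lambda\in\Lambda$, be the projection of $g:=\nabla f_{w,v}(x)$ onto this cone, and put $u:=\tilde A^*\lambda-g$. Then $\langle g,u\rangle=-\|u\|^2$ and $\langle\tilde Au,\xi\rangle\ge0$ for all $\xi\in\Lambda$.

Thus $\tilde Au$ is tangent to $\mathcal Q$ at $z$. Lemma 3.2 provides points $x+\tau u+o(\tau)\in\Gamma(w)$ as $\tau\downarrow0$. Minimality gives $\langle g,u\rangle+\alpha\|u\|\ge0$, so $\|u\|\le\alpha$. Take $v':=v-u$.

(b) By Lemma 3.1, all the multipliers in question are bounded by one constant $C_0>0$. Put $z':=\Phi(x',w')$, $K:=3C_0/\varepsilon_1$, and $S:=\{\lambda_0'>Kz_0'\}$. We may assume that $z,z'$ are within $\varepsilon_1/2$ of $\bar z$. Since $|z'|\le\sqrt2\,|\lambda'|/K$ on $S$, we have $\|1_S\bar z\|\le\varepsilon_1$. Outside $S$, complementarity gives $\lambda'=s\hat z'$ with $0\le s\le K$. Define

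$$\eta:=\begin{cases}\lambda-s\hat z&\text{on }\{\lambda\ne0\}\setminus S,\\ \lambda-\lambda'&\text{elsewhere},\end{cases}\qquad z'':=\begin{cases}z&\text{on }\{\lambda\ne0\},\\ z'&\text{elsewhere}.\end{cases}$$

Then $\eta(t)\in\mathsf N(z''(t))$ outside $S$, $\|z''-\bar z\|\le\varepsilon_1$, and $\|\lambda-\lambda'-\eta\|\le K\|z-z'\|$. On $T_+$, both $z$ and $z'$ are nonzero, so $\lambda,\lambda'\in\operatorname{bd}Q_t$ and $|\lambda_0-\lambda_0'|\le|\lambda_r-\lambda_r'|$. Hence $\eta\in\mathcal N(z'',S)$, and Lemma 3.1 yields

$$\|\lambda-\lambda'\|\le C\big(\|\tilde A^*(\lambda-\lambda')\|+\|z-z'\|\big).$$

Subtracting the two KKT equations gives

$$\tilde A^*(\lambda-\lambda')=\nabla f_{w,v}(x)-\nabla f_{w',v'}(x')+(\nabla_x\Phi(x',w')-\tilde A)^*\lambda'.$$

The assertion follows because $\|\lambda'\|\le C_0$ and the data and their first derivatives are locally Lipschitz. ∎

## 4. Characterizations of full stability

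The last term of (2.5) carries the curvature of the cones. We first bound it from below for one cone.

**Lemma 4.1** (curvature estimate for one Lorentz cone). *Fix $t\in T$ and $r,\delta>0$, and let $P$ be the projection onto $D_t$. If $(a,b)$ is complementary, $a'\in Q_t$, and $(a,b,a')$ is sufficiently close to $(\bar z(t),\bar\lambda(t),\bar z(t))$, then*

$$2\,b\cdot a'\ge h_t(Pd)+r|d-Pd|^2-\delta|d|^2,\qquad d:=a'-a. \tag{4.1}$$

*Proof.* If $t\in T_0$, the assertion follows from $b\cdot a'\ge0$. If $t\in T_1$, then $a=0$ and $b\cdot a'\ge(b_0-|b_r|)|d|/\sqrt2$. This suffices because $d\to0$.

Let $t\in T_2\cup T_3$, and put

$$e:=-b_r/|b_r|,\qquad p:=d_0-e\cdot d_r,\qquad d_\perp:=d_r-(e\cdot d_r)e.$$

The vector $a$ is a nonnegative multiple of $(1,e)$. So $p$ and $d_\perp$ are unchanged if $d$ is replaced by $a'$ in their definitions. It follows that $p\ge0$ and

$$b\cdot a'\ge|b_r|\,p,\qquad p^2+|d_\perp|^2\le p^2+(a_0')^2-(e\cdot a_r')^2=2a_0'p. \tag{4.2}$$

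Note also that $e\to-\bar\lambda_r(t)/|\bar\lambda_r(t)|$ as $b\to\bar\lambda(t)$.

If $t\in T_2$, then $h_t=0$ and $|d-Pd|^2=\frac12p^2+|d_\perp|^2+o(1)|d|^2$. Since $a_0'\to0$, (4.2) eventually gives $2b\cdot a'\ge r(p^2+|d_\perp|^2)$, and (4.1) follows.

If $t\in T_3$, then

$$|d-Pd|^2=\tfrac12p^2+o(1)|d|^2,\qquad h_t(Pd)=\sigma(t)|d_\perp|^2+o(1)|d|^2.$$

Choose $\theta\in(0,1)$ with $\theta\sigma(t)<\delta$. By (4.2),

$$2b\cdot a'\ge(1-\theta)\frac{|b_r|}{a_0'}|d_\perp|^2+2\theta|b_r|p.$$

Here $|b_r|/a_0'\to\sigma(t)$. Since $0\le p\to0$, eventually $2\theta|b_r|p\ge rp^2$. This proves (4.1). ∎

The neighborhood in Lemma 4.1 depends on $t$. In the next proof, the indices at which (4.1) fails become the deleted set $R$ of Definition 2.3. The resulting inequality is in the spirit of Rockafellar's strong variational sufficiency [20]. The first step is a uniform version of the classical penalty argument for quadratic forms.

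**Lemma 4.2** (augmented coercivity). *Assume RND, and let $\kappa<\kappa^*$. There is $r>0$ such that*

$$\langle Hu,u\rangle+2\langle\lambda,z'\rangle+r\|z'-z-Au\|^2\ge\kappa\|u\|^2 \tag{4.3}$$

*for all $u\in X$, all complementary $(z,\lambda)$ near $(\bar z,\bar\lambda)$, and all $z'\in\mathcal Q$ near $\bar z$.*

*Proof.* Choose $\kappa_1\in(\kappa,\kappa^*)$ and $\varepsilon>0$ such that $\kappa(R)\ge\kappa_1$ whenever $\|1_R\bar\lambda\|\le\varepsilon$. By (2.2), there is $K$ with $\|1_{\{\sigma>K\}}\bar\lambda\|\le\varepsilon/2$.

*Step 1.* Consider sets $R\supset\{\sigma>K\}$ with $\|1_R\bar\lambda\|\le\varepsilon$. The quadratic forms

$$\Psi_R(u,d):=\langle Hu,u\rangle+h_R(P_Rd)-\kappa_1\|u\|^2$$

are bounded on $X\times Y$, uniformly in $R$. Given $(u,d)$, put $s:=\|d-Au\|+\|P_R^\perp d\|$. By (3.1), there is $u'$ with $Au'\in D_R$ and $\|u'-u\|\le s/c$. Then $\Psi_R(u',Au')\ge0$, the pair $(u',Au')$ is within $Cs$ of $(u,d)$, and $\|d\|\le\|A\|\|u\|+s$. Therefore

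$$\Psi_R(u,d)\ge-Cs(\|u\|+s),$$

with $C$ independent of $R,u,d$. By Young's inequality, there are $r,\delta>0$, also independent of $R,u,d$, such that

$$\langle Hu,u\rangle+\Big[h_R(P_Rd)+r\|P_R^\perp d\|^2-\delta\|d\|^2\Big]+r\|d-Au\|^2\ge\kappa\|u\|^2. \tag{4.4}$$

*Step 2.* For these $r,\delta$, let $R'$ be the set of $t$ at which (4.1) fails for $(z(t),\lambda(t),z'(t))$. Every sequence of triples converging to $(\bar z,\bar\lambda,\bar z)$ has a subsequence converging a.e. Along it, $\|1_{R'}\bar\lambda\|\to0$ by Lemma 4.1 and (2.2). Hence $\|1_{R'}\bar\lambda\|\le\varepsilon/2$ for all triples near $(\bar z,\bar\lambda,\bar z)$.

Take $R:=R'\cup\{\sigma>K\}$ and $d:=z'-z$. Integrate (4.1) over $T\setminus R$, and use $\lambda\cdot z'\ge0$ on $R$. This shows that $2\langle\lambda,z'\rangle$ is at least the bracket in (4.4). ∎

Without compactness, the existence of perturbed minimizers needs a separate argument. Its first step adapts the use of Ekeland's principle to derive growth from subregularity in [9].

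**Lemma 4.3** (from stationary points to minimizers). *Assume RND, and let $\bar x$ be a local minimizer of $\mathcal P(\bar w,\bar v)$. Suppose that, for some $\ell\ge1$,*

$$\|x'-x\|\le\ell(\|w'-w\|+\|v'-v\|) \tag{4.5}$$

*for all stationary $(x,w,v)$ and $(x',w',v')$ near $(\bar x,\bar w,\bar v)$. Then $\bar x$ is fully stable, and the solution map $(w,v)\mapsto(x,\lambda)$ of (2.3) has a single-valued Lipschitz localization around $(\bar w,\bar v,\bar x,\bar\lambda)$.*

*Proof.* Put $\bar f:=f_{\bar w,\bar v}$. Choose $\gamma>0$ so that $\bar x$ minimizes $\bar f$ on $\Gamma(\bar w)\cap\mathbb B_{4\gamma}$. We also require that the data be Lipschitz, and that (4.5) and Lemmas 3.2 and 3.3 apply, when each of $x,w,v$ is within $4\gamma$ of its reference value. We claim that

$$\bar f(x)\ge\bar f(\bar x)+\frac{\|x-\bar x\|^2}{8\ell}\quad\text{on }\Gamma(\bar w)\cap\mathbb B_{2\gamma}. \tag{4.6}$$

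Suppose this fails at $x$, and let $s:=\|x-\bar x\|>0$. Ekeland's principle gives a point $x'$ with $\|x'-x\|\le s/2$ that minimizes $\bar f+\frac{s}{4\ell}\|\cdot-x'\|$ on $\Gamma(\bar w)\cap\mathbb B_{4\gamma}$. In particular, $s/2\le\|x'-\bar x\|\le3\gamma$. By Lemma 3.3(a), $(x',\bar w,v')$ is stationary for some $v'$ with $\|v'-\bar v\|\le s/(4\ell)$. Now (4.5) gives $\|x'-\bar x\|\le s/4$, a contradiction.

Let $\pi:=\|w-\bar w\|+\|v-\bar v\|$ be small. By Lemma 3.2, $\Gamma(w)$ contains a point within $C\pi$ of $\bar x$. So $m_\gamma(w,v)\le\bar f(\bar x)+C\pi$. By the same lemma, each $x\in\Gamma(w)\cap\mathbb B_\gamma$ is within $C\pi$ of $\Gamma(\bar w)\cap\mathbb B_{2\gamma}$. Hence (4.6) yields

$$f_{w,v}(x)\ge m_\gamma(w,v)+\frac{\|x-\bar x\|^2}{8\ell}-C\pi.$$

Thus, for small $\pi$, every minimizing sequence eventually lies in $\mathbb B_{\gamma/2}$.

Ekeland's principle and Lemma 3.3(a) now provide a minimizing sequence $x_k$ such that $(x_k,w,v_k)$ is stationary for some $v_k\to v$. By (4.5) this sequence is Cauchy, and its limit belongs to $M_\gamma(w,v)$. Every element of $M_\gamma(w,v)$ lies in $\mathbb B_{\gamma/2}$ and is therefore stationary. So (4.5) shows that $M_\gamma$ is single-valued and Lipschitz, and that it is the only stationary point near $\bar x$. The function $m_\gamma(w,v)=f_{w,v}(M_\gamma(w,v))$ is then Lipschitz as well. Lemma 3.3(b) gives the assertion about multipliers. ∎

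We turn to necessity. The passage from tilt stability to growth is known in abstract settings [9, 14, 17]. We include a proof for the present setting that keeps the exact constant.

**Lemma 4.4** (tilt stability implies growth). *Assume RND. Let $\bar x$ be tilt stable, with $M:=M_\gamma(\bar w,\cdot)$ Lipschitz near $\bar v$ with constant $\ell>0$. Then USOGC holds for $w=\bar w$ with $\kappa=1/\ell$.*

*Proof.* Fix $\rho>\|H\|$. The last term of (2.5) is nonnegative, and nearby multipliers are close to $\bar\lambda$ by Lemma 3.3(b). Hence (2.4) holds with $\kappa=-\rho$. Adding two such inequalities gives

$$\langle v-v',x-x'\rangle\ge-\rho\|x-x'\|^2 \tag{4.7}$$

for nearby stationary triples $(x,\bar w,v)$ and $(x',\bar w,v')$.

With $m:=m_\gamma(\bar w,\cdot)$, optimality gives

$$-\langle M(v'),v'-v\rangle\le m(v')-m(v)\le-\langle M(v),v'-v\rangle.$$

So $M$ is monotone and $\nabla m=-M$. Thus $G:=I+2\rho M$ is Lipschitz and strongly monotone near $\bar v$. For $y$ near $G(\bar v)$, the equation $G(v')=y$ has a solution with $\|v'-\bar v\|\le\|y-G(\bar v)\|$. To see this, apply the contraction principle to $v'\mapsto v'-\theta(G(v')-y)$ with small $\theta>0$.

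Given a nearby stationary triple $(x,\bar w,v)$, solve this equation for $y=v+2\rho x$. The triple $(M(v'),\bar w,v')$ is stationary by Lemma 3.3(a), and $v-v'=-2\rho(x-M(v'))$. By (4.7), $v'=v$ and $x=M(v)$.

Finally, let $x'\in\Gamma(\bar w)$ be near $\bar x$, and put $v'':=v+(x'-x)/\ell$. Since $\nabla m$ is $\ell$-Lipschitz,

$$f_{\bar w,v''}(x')\ge m(v'')\ge f_{\bar w,v}(x)-\langle x,v''-v\rangle-\tfrac\ell2\|v''-v\|^2.$$

This rearranges to (2.4) with $\kappa=1/\ell$. ∎

**Lemma 4.5** (growth implies the robust SSOSC). *Assume RND. If USOGC holds for $w=\bar w$ with constant $\kappa$, then $\kappa^*\ge\kappa$.*

*Proof.* Let $\varepsilon>0$ be small and $\|1_R\bar\lambda\|\le\varepsilon$. Enlarge $R$ by a set $\{\sigma>K\}$, so that $\|1_R\bar\lambda\|\le2\varepsilon$ and $\sigma\le K$ outside $R$. It suffices to prove $\kappa(R)\ge\kappa-C\varepsilon$ for the enlarged set, with $C$ independent of $R$ and $\varepsilon$. Fix $u$ with $a:=Au\in D_R$.

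*Step 1: two feasible arcs.* Define $b\in Y$ by

$$b:=\begin{cases}(2|a|,0)&\text{on }R\cup T_0,\\ |a|\,(\bar\lambda_0,-\bar\lambda_r)/|\bar\lambda|&\text{on }T_2\setminus R,\\ 0&\text{elsewhere}.\end{cases}$$

Apply (3.1) to the projection onto $\bar{\mathcal N}$. This gives $u^0$ with $(Au^0-b)(t)\in\mathsf N(\bar z(t))^\perp$ a.e. Put $u^1:=u^0+u$. For $i=0,1$ and a.e. $t$ we claim that

$$\operatorname{dist}\big(\bar z(t)+\tau(Au^i)(t),\Omega_t\big)=o(\tau)\quad\text{as }\tau\downarrow0. \tag{4.8}$$

There are three cases.

- On $R\cup T_0$, both $b$ and $b+a$ lie in $Q_t$. Hence $Au^i\in Q_t+\mathsf N(\bar z)^\perp$ is tangent to $Q_t$ at $\bar z$.
- On $(T_1\cup T_2)\setminus R$, we have $\bar z=0$, $Au^0=b\in\Omega_t$, and $Au^1=b+a\in\Omega_t$.
- On $T_3\setminus R$, both $Au^i$ lie in $D_t$, the tangent hyperplane at $\bar z$ to the smooth surface $\operatorname{bd}Q_t\setminus\{0\}$.

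The distance in (4.8) is at most $\tau|(Au^i)(t)|$. By dominated convergence and Lemma 3.2, there are points

$$x^i_\tau=\bar x+\tau u^i+o(\tau)\quad\text{with}\quad z^i_\tau:=\Phi(x^i_\tau,\bar w)\in\Omega_R.$$

*Step 2: a multiplier along the first arc.* Put

$$\lambda_\tau:=\begin{cases}0&\text{on }R\cup T_0,\\ \bar\lambda&\text{on }(T_1\cup T_2)\setminus R,\\ \sigma\hat z^0_\tau&\text{on }T_3\setminus R.\end{cases}$$

The pair $(z^0_\tau,\lambda_\tau)$ is complementary. Since $\sigma\le K$ outside $R$, we have $\lambda_\tau\to\lambda_R:=1_{T\setminus R}\bar\lambda$ in $Y$. So $(x^0_\tau,\bar w,v_\tau)$ is stationary for

$$v_\tau:=\nabla_xL(x^0_\tau,\bar w,\lambda_\tau)\to\bar v+A^*(1_R\bar\lambda).$$

The limit is within $2\varepsilon\|A\|$ of $\bar v$. Thus (2.4) applies to this triple and $x'=x^1_\tau$ for all small $\tau$.

*Step 3: passage to the limit.* The product $\lambda_\tau\cdot z^1_\tau$ vanishes outside $T_3\setminus R$. Let $d_\tau:=(z^1_\tau-z^0_\tau)/\tau$, so that $d_\tau\to a$ in $Y$. By (2.1) and the bound on $\sigma$,

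$$\frac{2}{\tau^2}\langle\lambda_\tau,z^1_\tau\rangle=\int_{T_3\setminus R}h_t(d_\tau(t))\,d\mu\to h_R(a).$$

Insert (2.5) into (2.4), divide by $\tau^2/2$, and let $\tau\downarrow0$. We obtain

$$\langle\nabla^2_{xx}L(\bar x,\bar w,\lambda_R)u,u\rangle+h_R(Au)\ge\kappa\|u\|^2.$$

The Hessian here differs from $H$ by at most $2\varepsilon\|\nabla^2_{xx}\Phi(\bar x,\bar w)\|$ in norm. This completes the proof. ∎

**Theorem 4.6** (characterization and modulus of full stability). *Let $(\bar x,\bar w,\bar v)$ be stationary with multiplier $\bar\lambda$, and assume RND. The following are equivalent.*

(i) *$\bar x$ is a fully stable local minimizer of $\mathcal P(\bar w,\bar v)$.*

(ii) *$\bar x$ is a tilt stable local minimizer of $\mathcal P(\bar w,\bar v)$.*

(iii) *USOGC holds with some $\kappa>0$.*

(iv) *$\bar x$ is a local minimizer, and the solution map of (2.3) has a single-valued Lipschitz localization around $(\bar w,\bar v,\bar x,\bar\lambda)$.*

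(v) *The robust SSOSC holds, that is, $\kappa^*>0$.*

*In this case $\kappa^*$ is the supremum of the constants in USOGC and, with $1/\infty=0$,*

$$\limsup_{\substack{w\to\bar w,\ v,v'\to\bar v\\ v\ne v'}}\frac{\|M_\gamma(w,v')-M_\gamma(w,v)\|}{\|v'-v\|}=\frac1{\kappa^*}. \tag{4.9}$$

*The same value is obtained with $w$ fixed at $\bar w$.*

*Proof.* Assume (v), and take $0<\kappa<\kappa^*$. By Lemma 3.3(b), the multipliers of nearby stationary triples are close to $\bar\lambda$. In (2.5), the integral is therefore $\frac12\langle Hu,u\rangle+o(\|u\|^2)$ as all arguments approach their reference values. Also, $\Phi(x',w)-\Phi(x,w)-Au=o(\|u\|)$. Lemma 4.2, applied with a constant between $\kappa$ and $\kappa^*$, gives USOGC with constant $\kappa$. This proves (iii) and shows that $\bar x$ is a local minimizer.

Next we verify (4.5). Take two nearby stationary triples, with multipliers $\lambda,\lambda'$ and constraint values $z,z'$. Put

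$$u:=x'-x,\quad\xi:=\lambda'-\lambda,\quad d:=z'-z,\quad\pi:=\|w'-w\|+\|v'-v\|.$$

Complementarity gives $\langle\lambda,z'\rangle+\langle\lambda',z\rangle=-\langle\xi,d\rangle$. Averaging (4.3) with the inequality obtained by exchanging the two triples, we get

$$\kappa\|u\|^2\le\langle Hu-A^*\xi,u\rangle-\langle\xi,d-Au\rangle+r\|d-Au\|^2. \tag{4.10}$$

Lemma 3.3(b) gives $\|\xi\|\le C(\|u\|+\pi)$. The mappings $\nabla_xL$ and $\Phi$ are continuously differentiable. Hence, for any $\delta\in(0,1)$, the KKT equations give, on a sufficiently small neighborhood,

$$\|Hu-A^*\xi\|+\|d-Au\|\le\delta\|u\|+C\pi,$$

with $C$ independent of $\delta$. So (4.10) yields $\kappa\|u\|^2\le C(\|u\|+\pi)(\delta\|u\|+\pi)$. Choosing $\delta$ with $C\delta\le\kappa/2$ gives (4.5). Lemma 4.3 now proves (i) and (iv).

If (iv) holds, Lemma 3.3(b) places all nearby stationary triples, with their multipliers, in the localization. So (4.5) holds, and Lemma 4.3 gives (i). The implication (i)$\Rightarrow$(ii) is immediate. Lemmas 4.4 and 4.5 give (ii)$\Rightarrow$(v), and Lemma 4.5 gives (iii)$\Rightarrow$(v).

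The assertion about the constants in USOGC follows from the first paragraph and Lemma 4.5. For $0<\kappa<\kappa^*$, add (2.4) at $M_\gamma(w,v)$ and at $M_\gamma(w,v')$. This bounds the quotient in (4.9) by $1/\kappa$. Conversely, Lemmas 4.4 and 4.5 show that every local Lipschitz constant $\ell>0$ of $M_\gamma(\bar w,\cdot)$ satisfies $\kappa^*\ge1/\ell$. ∎

By Remark 2.4, the equivalence (i)$\Leftrightarrow$(v) contains [16, Theorem 4.8].

## 5. Relationships with strong regularity and the classical conditions

Consider the canonically perturbed system

$$v=\nabla_xL(x,\bar w,\lambda),\qquad(\Phi(x,\bar w)+y,\lambda)\text{ is complementary}. \tag{5.1}$$

We call $(\bar x,\bar\lambda)$ *strongly regular* if the solution map $(y,v)\mapsto(x,\lambda)$ of (5.1) has a single-valued Lipschitz localization around $(0,\bar v,\bar x,\bar\lambda)$. This is equivalent to Robinson's definition by linearization [8, 19]. The next result extends the characterization in [3, Theorem 30] and assumes no qualification condition.

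**Theorem 5.1** (characterization of strong regularity). *The point $\bar x$ is a local minimizer and $(\bar x,\bar\lambda)$ is strongly regular if and only if RND holds with $T_+=\emptyset$ and $\kappa^*>0$.*

*Proof.* The parametrization in (5.1) has the same $A$, $H$, and $\kappa^*$ as the original one. By Theorem 4.6, it remains to derive RND from strong regularity.

Let $\ell>0$ be a Lipschitz constant of the localization. Take $S$ with $\|1_S\bar z\|$ small, and put $y:=-1_S\bar z$ and $z:=\bar z+y$. Then $(z,\bar\lambda)$ is complementary, and every $\eta\in\mathcal N(\bar z,S)$ satisfies $\eta(t)\in\mathsf N(z(t))$ a.e.

Define $\eta^0$ to be $(2|\eta|,0)$ where $z=0$, and $|\eta|\hat z/|z|$ elsewhere. Put $\eta^1:=\eta^0+\eta$. Both pairs $(z,\eta^i)$ are complementary. Hence $(\bar x,\bar\lambda+\tau\eta^i)$ solves (5.1) for the parameters $(y,\bar v-\tau A^*\eta^i)$. For small $\tau>0$, both solutions lie in the localization. Comparing them gives $\|\eta\|\le\ell\|A^*\eta\|$. ∎

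We next give conditions under which the exceptional sets can be dropped. Put

$$\beta:=\inf\Big\{\liminf_{k\to\infty}\langle Hu_k,u_k\rangle\ \Big|\ \|u_k\|=1,\ u_k\rightharpoonup0\Big\}.$$

Thus $\beta=\infty$ in finite dimensions, and $\beta>0$ if $H$ is the sum of a coercive and a compact operator.

**Proposition 5.2** (reduction to the classical conditions).

(a) *Suppose that no sequence of unit vectors $\eta_k\in Y_+$ satisfies both $\eta_k\rightharpoonup0$ and $A^*\eta_k\to0$. Then RND is equivalent to $\bar{\mathcal N}\cap\ker A^*=\{0\}$.*

(b) *We always have $\min\{\kappa(\emptyset),\beta\}\le\kappa^*\le\kappa(\emptyset)$. If $\beta>0$, then the robust SSOSC is equivalent to (2.6).*

*Proof.* (a) RND clearly implies the stated equality. If RND fails, there are unit vectors $\eta_k\in\mathcal N(\bar z,S_k)$ with $\|1_{S_k}\bar z\|\to0$ and $A^*\eta_k\to0$. Along a subsequence, $1_{S_k}\bar z\to0$ a.e. and $\eta_k\rightharpoonup\eta$. Then $A^*\eta=0$, and $\eta\ne0$ by hypothesis. Any $b\in\bar{\mathcal N}^\perp$ vanishes where $\bar z=0$, so (2.2) gives $\langle\eta_k,b\rangle=\langle\eta_k,1_{S_k}b\rangle\to0$. Hence $\eta\in\bar{\mathcal N}$.

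(b) The upper bound is clear, and it shows that $\kappa^*>0$ implies (2.6). For the remaining assertions we may assume $\kappa^*<\infty$. Choose sets $R_k$ and unit vectors $u_k\rightharpoonup u$ such that

$$\|1_{R_k}\bar\lambda\|\le2^{-k},\qquad Au_k\in D_{R_k},\qquad\langle Hu_k,u_k\rangle+h_{R_k}(Au_k)\le\kappa^*+1/k.$$

The sets $R^j:=\bigcup_{k\ge j}R_k$ decrease to a subset of $T_0$, up to a null set. On the closed subspace $D_{R^j}$, the function $h_{R^j}$ is convex and, by Fatou's lemma, lower semicontinuous. Hence $Au\in D_{R^j}$ and $h_{R^j}(Au)\le\liminf_kh_{R_k}(Au_k)$. Letting $j\to\infty$ gives the same statements with $\emptyset$ in place of $R^j$.

Since $u_k-u\rightharpoonup0$ and $\|u_k-u\|^2\to1-\|u\|^2$, expanding $\langle Hu_k,u_k\rangle$ gives

$$\kappa^*\ge\langle Hu,u\rangle+h_\emptyset(Au)+\beta(1-\|u\|^2),$$

with $\infty\cdot0=0$. This implies the lower bound. It also gives $\kappa^*>0$ when $\beta>0$ and (2.6) holds. ∎

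In reduced optimal control problems, $A$ and $H$ are often multiplication operators up to compact terms. For this structure the condition $\beta>0$ becomes part of the characterization.

**Corollary 5.3** (pointwise operators with compact perturbations). *Let $\mu\ne0$ be nonatomic, let $X=L^2(T;\mathbb R^n)$, and assume RND. Suppose that*

$$(Hu)(t)=B(t)u(t)+(H_cu)(t),\qquad(Au)(t)=G(t)u(t)+(A_cu)(t),$$

*where $B,G$ are measurable and essentially bounded, $B(t)$ is symmetric, and $H_c,A_c$ are compact. Then $\beta$ is the essential infimum of the least eigenvalue of $B(t)$, and*

$$\kappa^*=\min\{\kappa(\emptyset),\beta\}.$$

*In particular, $\bar x$ is fully stable if and only if $\beta>0$ and (2.6) holds.*

*Proof.* Let $\beta_0$ be the essential infimum. Compactness of $H_c$ gives $\beta\ge\beta_0$. Given $\delta>0$, there is a unit vector $e\in\mathbb R^n$ such that $B(t)e\cdot e\le\beta_0+\delta$ on a set of positive measure. Choose decreasing subsets $R_k$ of this set with $0<\mu(R_k)\to0$. The unit vectors $u_k:=\mu(R_k)^{-1/2}1_{R_k}e$ converge weakly to zero, and $\limsup_k\langle Hu_k,u_k\rangle\le\beta_0+\delta$. Thus $\beta=\beta_0$.

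Given $\varepsilon>0$, choose $j,K$ so that $R:=R_j\cup\{\sigma>K\}$ satisfies $\|1_R\bar\lambda\|\le\varepsilon$. For $k\ge j$ we have $1_{T\setminus R}Au_k=1_{T\setminus R}A_cu_k\to0$. By (3.1), there are $u_k'$ with $Au_k'\in D_R$ and $u_k'-u_k\to0$. Then $h_R(Au_k')\le K\|1_{T\setminus R}Au_k'\|^2\to0$, so $\kappa(R)\le\beta+\delta$. Hence $\kappa^*\le\beta$. Proposition 5.2(b) and Theorem 4.6 finish the proof. ∎

For bounds on a scalar control, the curvature term vanishes on $D_t$, and (2.6) is a criterion of the type obtained in [14, 18]. The next example shows what changes for vector controls.

**Example 5.4** (the roles of curvature and robustness). Let $T=[0,1]$, $X=L^2(T;\mathbb R^2)$, and $\alpha,\omega\ge0$. Minimize

$$\varphi_0(x)=\frac\alpha2\|x\|^2-(1+\alpha)\int_0^1x_1\,dt-\frac\omega2\Big(\int_0^1x_2\,dt\Big)^2\quad\text{subject to }|x(t)|\le1\text{ a.e.}$$

Take $\Phi(x)=(1,x)$, $T_+=T$, $\bar v=0$, and $\bar x\equiv(1,0)$. Then RND holds, $\bar\lambda\equiv(1,-1,0)$, and $\sigma\equiv1$. The condition $Au\in D_\emptyset$ means $u_1=0$, and in that case $h_\emptyset(Au)=\|u\|^2$. Corollary 5.3 gives

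$$\kappa(\emptyset)=1+\alpha-\omega,\qquad\kappa^*=\min\{\alpha,\,1+\alpha-\omega\}.$$

For $\alpha=1$ and $\omega=3/2$, the point $\bar x$ is fully stable with tilt modulus $2$, although $H$ is negative on the critical direction $u\equiv(0,1)$. So the curvature term cannot be omitted.

For $\alpha=\omega=0$, SSOSC holds with coercivity constant $1$, and $\varphi_0(x)\ge\varphi_0(\bar x)+\frac12\|x-\bar x\|^2$ on the whole feasible set. Yet $\bar x$ is not tilt stable. Indeed, for a set $R$ of arbitrarily small positive measure, the tilt $v=-1_R\bar x$ makes the objective independent of $x|_R$. By contrast, the restriction of this problem to step functions on $J$ equal cells is fully stable with tilt modulus $1$ for every $J$. Uniqueness is lost there at a tilt of norm $J^{-1/2}$.

Finally, RND cannot be replaced by its special case $S=\emptyset$. Minimize $\frac12\|x\|^2$ subject to $1+w(t)\ge0$ a.e., with $w\in L^2(0,1)$ and $\bar w=0$. Here $\bar{\mathcal N}=\{0\}$ and $\kappa^*=1$, but the problem is infeasible for some arbitrarily small $w$.

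The example shows that full stability of each member of a sequence of ordinary SOCPs does not give a common neighborhood of stability. Theorem 4.6 provides one in the following situation.

**Corollary 5.5** (stability independent of the number of cones). *Let $\mu$ be finite and $X=L^2(T;\mathbb R^n)$. Consider*

$$\varphi_0(x)=\tfrac\alpha2\|x\|^2+g(\Theta x),\qquad x(t)\in\mathcal K\text{ a.e.},$$

*where $\alpha>0$, $\Theta$ is a compact linear operator into a Hilbert space $Z$, $g$ is $\mathcal C^2$, and $\mathcal K\subset\mathbb R^n$ is the Lorentz cone or the unit ball. Let $X_k$ be the spaces of step functions on finite partitions of $T$, and suppose that their orthogonal projections $\Pi_k$ converge strongly to $I$. Let $\bar x$ be stationary for $\bar v=0$ and satisfy (2.6).*

*Then $\kappa^*>0$, and for each $\ell>1/\kappa^*$ there are $\gamma,\delta>0$ with the following property. For all large $k$ and all $v\in X_k$ with $\|v\|\le\delta$, the function $\varphi_0-\langle v,\cdot\rangle$ has a unique minimizer among the feasible points of $X_k\cap\mathbb B_\gamma$, and this minimizer is $\ell$-Lipschitz in $v$.*

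*Proof.* Take $\Phi(x)=x$ or $\Phi(x)=(1,x)$, so that RND holds. Since $\beta\ge\alpha$, Proposition 5.2(b) gives $\kappa^*>0$. Apply Theorem 4.6 with $W$ the space of bounded linear operators from $X$ to $Z$, with $\varphi_0(x,w):=\frac\alpha2\|x\|^2+g(wx)$, and with $\bar w:=\Theta$. Compactness gives $w_k:=\Theta\Pi_k\to\Theta$ in norm.

For large $k$ and small $v\in X_k$, the point $x:=M_\gamma(w_k,v)$ lies in $\mathbb B_{\gamma/2}$, and $\Pi_kx\in\mathbb B_\gamma$. The cellwise average $\Pi_kx$ is feasible by convexity, and $f_{w_k,v}(\Pi_kx)\le f_{w_k,v}(x)$. By uniqueness, $x\in X_k$. On $X_k$ the function $\varphi_0(\cdot,w_k)$ equals the original objective, so (4.9) completes the proof. ∎

## 6. Concluding remarks

Under robust nondegeneracy, the single number $\kappa^*$ decides full stability for (1.1) and determines the tilt modulus. It depends only on $\bar z$, $\bar\lambda$, and the derivatives of the data at the reference point. It can be strictly smaller than the usual SSOSC constant, even for a linear objective and a pointwise norm bound.

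Three questions are not settled here. The first is to weaken RND, for example so as to include pure state constraints. The second is to obtain an $L^\infty$ version, which would admit nonlinear superposition operators that are not $\mathcal C^2$ on $L^2$. The third is to treat pointwise semidefinite constraints, where substitutes are needed for the identity (2.1) and for the explicit constructions in sections 3 and 4.
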